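# An approximation scheme for discontinuous costs and chance constraints with independent columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expected step costs of a fixed number of random linear forms are minimized over a box cut by a fixed number of linear constraints. The columns of random coefficients are independent and rational-valued, and their laws are otherwise arbitrary. A polynomial-time approximation scheme is given, with additive error and no displacement of the breakpoints. It also applies to the corresponding linear programs with a joint chance constraint. The scheme rests on a reduction to polynomially many affine subspaces of bounded dimension. Stochastic knapsack and on-time path problems with independent finite laws are approximated in the same way, without relaxing capacities or deadlines. The degree of the polynomial depends on the accuracy, which is shown to be unavoidable under standard complexity hypotheses.

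**Keywords:** Discontinuous cost, chance constraints, global optimization, approximation schemes, stochastic knapsack.

**AMS:** 90C15, 90C26, 68W25

## 1 Introduction

Costs that jump at a threshold appear whenever failures are counted: students below the pass mark, returns below a target, files that cannot be recovered, late trips. Martínez [18] smoothed such costs and proved that global minimizers of the smoothed problems accumulate at solutions. One of his examples asks for the weights of several tests that let the most students pass. The smoothed problems are nonconvex, and he attacked them from random starting points. An approximation scheme needs some assumption on the data, since the counting problem is APX-hard [2], even for weights in a simplex [24].

A classical assumption, from chance-constrained programming [5], is that the coefficients are independent random variables. The known methods are of three kinds.

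- Convex approximations [19] give feasible points, which may be far from optimal.
- The schemes of [4, 16, 17] allow general laws in combinatorial problems, but move the threshold by a factor $1+\varepsilon$. Such a move can change a probability from 0 to 1.
- Schemes that keep the threshold require special laws. These include Poisson laws [11] and normal laws [12, 20]. For the knapsack problem, De [7] treats Bernoulli laws, laws with a common support of constant size, and laws of bounded kurtosis.

For continuous weights, the closest result is that of Daskalakis, De, Diakonikolas, Moitra and Servedio [6]. They consider one threshold, weights in the simplex and 0–1 variables. Their running time is $\mathrm{poly}(n)2^{\mathrm{poly}(1/\varepsilon)}$ when the probabilities are bounded away from 0 and 1.

Here we keep the thresholds exact and remove the restrictions on the shape of the laws. We allow any fixed number of random linear forms, bounds on the variables and any fixed number of linear constraints. For each fixed $\varepsilon$, a global minimizer up to additive error $\varepsilon$ is found in polynomial time from $O(n/\varepsilon^2)$ observations, where $n$ is the number of variables. To our knowledge, this is new even for one threshold and the simplex. In the special case of [6] our algorithm is slower, but we show that a running time like theirs is impossible for four-point laws unless FPT = W[1].

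Several ingredients are borrowed. Splitting a sum into rare large values and a nearly normal part goes back to Kolmogorov's uniform limit theorems (see [3]). Additive signatures with Poisson approximation were used by Li and Yuan [17], and influential variables are enumerated in [6, 7]. We also use the Shapley–Folkman lemma [23]. What makes exact thresholds possible is that large values are rounded to quantiles of their own distribution. For continuous weights these quantiles remain unknown and become the variables of a problem of fixed dimension.

Section 2 states the problem and proves a comparison theorem for sums. Section 3 gives the reduction and the scheme. Section 4 presents examples, Section 5 proves lower bounds and Section 6 lists open questions.

Inequalities between vectors are componentwise and $\|\cdot\|$ is the Euclidean norm. All input data are rational, and $N$ is their binary length.

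## 2 The problem and its approximation

Let $\xi_1,\dots,\xi_n$ be independent random vectors with values in $\mathbb Q^d$. The coordinates of one vector may be dependent. Put

$$g(x)=\sum_{j=1}^n x_j\xi_j,\qquad \Omega=\{x\in\mathbb R^n \mid \ell\le x\le u,\ Ax\le b\}\ne\emptyset,$$

where $A$ has $r$ rows. Let $H_i:\mathbb R\to[0,1]$ be nondecreasing, left-continuous step functions with finitely many breakpoints. We consider the problems

$$\text{Minimize } c^Tx+\sum_{i=1}^d E\,H_i[g_i(x)]\quad\text{subject to } x\in\Omega \tag{1}$$

and

$$\text{Minimize } c^Tx\quad\text{subject to } P(g(x)\le t)\ge p,\ x\in\Omega. \tag{2}$$

A smoothing chosen in advance can fail on these problems. Take two tests with pass mark 5 and weights in the simplex. The first score is always $5-\gamma$, with $\gamma>0$. The second is 5 with probability $0.9$ and 0 otherwise. Only the weights $(0,1)$ let anyone pass. Now charge a shortfall $s>0$ the smoothed cost $ks^2/(1+ks^2)$ of [18]. If $k\ge1$ and $k\gamma^2<0.09$, then $(1,0)$ costs less than $(0,1)$, so every smoothed minimizer fails everybody.

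We shall instead smooth at a scale that depends on the point and may be zero. Errors are measured by the Kolmogorov distance

$$\rho(S,S')=\sup_{t\in\mathbb R^d}|P(S\le t)-P(S'\le t)|.$$

Let $1/\theta\ge2$ be an integer and define

$$K=\theta^{-8},\qquad M=dK/\theta,\qquad k_0=d(M+2),$$

$$D=(2M+1)^d+d^2+d+1+(d+r)(k_0+1),\qquad \delta=\Big(\frac{\theta}{6dDK}\Big)^2.$$

In Sections 2–4, constants in $O(\cdot)$ depend only on $d$.

**Grids and labels.** A *grid* $z\in\mathbb R^{k_0}$ consists, for each $i\le d$, of a scale $\tau_i\ge0$ and points $z_{i0}\le\dots\le z_{iM}$. The *bins* of coordinate $i$ are the $M+1$ singletons $\{z_{ia}\}$ and the $M$ closed intervals $[z_{i,a-1},z_{ia}]$. Bins are distinguished by their indices. A *cell* is a product of $d$ bins.

A *labelled term* is a finitely supported random vector $X$ together with a random label. In each outcome the label is one of the following:

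- a cell that contains $X$;
- a vector $y\in[-1,1]^d$ with $|X_i-\tau_iy_i|\le\tau_i/n$ for all $i$.

Both conditions on $X$ are closed. Let $p_a$ be the probability of the cell label $a$, and let $p=\sum_ap_a$. Let $Y$ have the law of the label, given that it is a vector. The *weight* of the term is

$$w=p+(1-p)E\|Y\|^2,$$

with $w=1$ if $p=1$. The term is *light* if $w\le\delta$ and *heavy* otherwise. The *signature* of a light term is

$$\sigma(X)=\big((p_a)_a,\ EY,\ \operatorname{Cov}Y,\ w\big).$$

For a light term $E\|Y\|^2\le2w$, so

$$\|\sigma(X)\|_1\le 2\delta+\sqrt{2d\delta}+2d\delta\le6d\sqrt\delta\le\theta/D. \tag{3}$$

The *natural label* is defined as follows. If $|X_i|\le\tau_i$ for all $i$, it is the vector obtained by rounding each $X_i/\tau_i$ towards zero to a multiple of $1/n$. We set $y_i=0$ when $\tau_i=0$. Otherwise it is a cell. Its $i$-th bin is the first singleton containing $X_i$ or, if there is none, the interval containing $X_i$. If there is no such interval either, the natural labelling is undefined.

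**Adapted grids.** Let $X_1,\dots,X_n$ be independent and finitely supported, and suppose that zero is a median of every coordinate $X_{ij}$. Put $S=\sum_jX_j$ and

$$h_i(\tau)=\sum_jE\min\{1,X_{ij}^2/\tau^2\}\quad(\tau>0),\qquad h_i(0)=\sum_jP(X_{ij}\ne0).$$

If $h_i(0)\le K$, set $\tau_i=0$. Otherwise let $\tau_i$ be the least number $2^e$, $e\in\mathbb Z$, with $h_i(\tau_i)\le K$. In that case $h_i(\tau_i)\ge h_i(\tau_i/2)/4>K/4$.

These scales determine which outcomes receive cell labels. Consider the measure

$$\lambda_i=\sum_jP(X_j\text{ receives a cell label},\ X_{ij}\in\cdot\,).$$

Its mass is at most $\sum_ih_i(\tau_i)\le dK$. Let $z_{i0}$ be its least atom. For $a\ge1$, let $z_{ia}$ be the least $v$ with $\lambda_i(-\infty,v]\ge a\lambda_i(\mathbb R)/M$. If $\lambda_i=0$, take all these points equal to zero.

We call this grid *adapted* to the $X_j$. All their natural labels are defined, and

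$$\sum_jw_j\le\sum_ih_i(\tau_i)\le dK,\qquad \lambda_i\big((z_{i,a-1},z_{ia})\big)\le dK/M=\theta. \tag{4}$$

In particular, at most $dK/\delta$ terms are heavy.

We use Esseen's concentration inequality ([10]; see [22, Chapter III]). If $U_j$ are independent real variables, $\tilde U_j$ are independent copies and $I$ is a closed interval of length $\tau>0$, then

$$P\Big(\sum_jU_j\in I\Big)\le C\Big(\sum_jE\min\{1,(U_j-\tilde U_j)^2/\tau^2\}\Big)^{-1/2},$$

with $C$ absolute. When zero is a median, $|U_j-\tilde U_j|\ge|U_j|$ holds with probability at least $1/2$, given $U_j$. Therefore, if $\tau_i>0$,

$$P(v\le S_i\le v+\tau_i)=O(K^{-1/2})=O(\theta^4)\quad\text{for all }v\in\mathbb R. \tag{5}$$

The next theorem says that light terms matter only through the sum of their signatures.

**Theorem 2.1.** *Let $X_1,\dots,X_n$ be as above, naturally labelled in their adapted grid, and let $B$ contain all heavy indices. Let $X'_j$, $j\in I$, be at most $n$ light labelled terms for the same grid, independent of each other and of $(X_j)_{j\in B}$. Assume that*

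$$\Big\|\sum_{j\in I}\sigma(X'_j)-\sum_{j\notin B}\sigma(X_j)\Big\|_1\le\theta. \tag{6}$$

*Let $\Delta$ be a sum of at most $\min\{D,n\}$ light labelled terms, each multiplied by a constant in $[-1,1]$. Then*

$$S'=\sum_{j\in B}X_j+\sum_{j\in I}X'_j+\Delta$$

*satisfies $\rho(S,S')=O(\theta)$.*

**Proof.** Put $W=\sum_{j\in B}X_j$. By (4) and (6), each of the two families in (6) has total weight at most $dK+1$.

*Step 1: separating the two kinds of label.* Let $\nu$ be the vector that counts the occurrences of each cell among the labels of $X_j$, $j\notin B$. Let $R^-(\nu)$ and $R^+(\nu)$ be the sums of the lower and upper corners of these cells, with multiplicity.

If the label of $X_j$ is a vector, call it $Y_j$. Otherwise draw $Y_j$ afresh from the conditional law of the vector label. The law of $Y_j$ is then the same whether or not a cell occurs, and whichever cell it is. Hence $W$, $\nu$ and $T=\sum_{j\notin B}Y_j$ are independent.

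The sum of the norms of the fresh draws has expectation at most $\sum_jp_j\sqrt{2\delta}=O(\theta)$. So it is at most 1 with probability $1-O(\theta)$. The rounding errors of the vector labels add up to at most $\tau_i$ in coordinate $i$. Writing $\tau T$ for the componentwise product, we obtain, with probability $1-O(\theta)$,

$$W+R^-(\nu)+\tau T-2\tau\le S\le W+R^+(\nu)+\tau T+2\tau. \tag{7}$$

Define $\nu'$ and $T'$ in the same way from the $X'_j$. The probability that some term of $\Delta$ has a cell label is at most $D\delta$. The probability that the norms of its vector labels add up to more than 1 is at most $D\sqrt\delta$. Outside these events, $|\Delta_i|\le2\tau_i$ for all $i$. Thus (7) holds for $S',\nu',T'$ with $4\tau$ in place of $2\tau$, again with probability $1-O(\theta)$.

*Step 2: the cells.* Let $\Pi$ be a vector of independent Poisson variables with $E\Pi=E\nu$, independent of everything else. A Bernoulli variable and a Poisson variable with common mean $p_j$ can be coupled so that they differ with probability at most $p_j^2$. Do this for each term, and give coupled occurrences the same cell. It follows that $\nu$ is within $\sum_jp_j^2=O(\theta)$ of $\Pi$ in total variation.

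Likewise, $\nu'$ is within $O(\theta)$ of a Poisson vector with mean $E\nu'$. The distance between two such Poisson vectors is at most the $\ell_1$ distance between their means. By (6), $\nu'$ is therefore within $O(\theta)$ of $\Pi$.

We claim that the distribution functions of $R_i^-(\Pi)$ and $R_i^+(\Pi)$ differ by at most $\theta$. Let $\Lambda=E\sum_a\Pi_a$, which we may assume positive. Given $\sum_a\Pi_a=h$, the two variables are the sums of the left and right ends of $h$ independent random bins. For any $v$, at most one bin has left end $\le v$ and right end $>v$. Natural labels use that bin only for its interior points, so by (4) its probability is at most $\theta/\Lambda$. Replacing the $h$ summands one at a time changes the distribution function by at most $h\theta/\Lambda$. Averaging over $h$ proves the claim.

Since $R^-\le R^+$, a union bound over the coordinates gives

$$0\le P(V+R^-(\Pi)\le t)-P(V+R^+(\Pi)\le t)\le d\theta$$

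for every random vector $V$ independent of $\Pi$. Define

$$F(t)=P(W+R^-(\Pi)+\tau T\le t),$$

and define $F'$ with $T'$ in place of $T$. Together with Step 1, we have proved

$$F(t-4\tau)-O(\theta)\le P(S\le t)\le F(t+4\tau)+O(\theta), \tag{8}$$

and the same inequalities for $F'$ and $S'$.

*Step 3: smoothing.* Fix a nonincreasing $C^3$ function $\psi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put $s=\theta^{-3}$. For $v\in[-\infty,\infty]^d$, let

$$\phi(y)=\prod_i\psi\big((y_i-v_i)/s\big).$$

Replace the $Y_j$, one at a time, by independent normal vectors with the same means and covariances. Both $Y_j$ and its replacement have centered third absolute moments $O(w_j)$. By Taylor's formula at the mean, the total change in $E\phi(T)$ is $O(Ks^{-3})=O(\theta)$. The same applies to $T'$.

By (6), the means and covariances of the two resulting normal vectors differ by at most $\theta$. Along the segment that joins these parameters $(\mu,\Sigma)$, the derivative of $E\phi$ is

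$$\sum_i\dot\mu_iE\,\partial_i\phi+\tfrac12\sum_{i,h}\dot\Sigma_{ih}E\,\partial_i\partial_h\phi=O(\theta).$$

Consequently $P(T'\le v)\le P(T\le v+s\mathbf 1)+O(\theta)$, and symmetrically.

Now condition on $W$ and $\Pi$. Coordinates with $\tau_i=0$ correspond to $v_i=\pm\infty$. We get $F'(t)\le F(t+s\tau)+O(\theta)$ and $F(t)\le F'(t+s\tau)+O(\theta)$. By (8),

$$P(S\le t-(s+8)\tau)-O(\theta)\le P(S'\le t)\le P(S\le t+(s+8)\tau)+O(\theta).$$

Only the coordinates with $\tau_i>0$ are shifted. By (5), each shift changes the probability by $O(s\theta^4)=O(\theta)$. $\Box$

From now on, given $\varepsilon\in(0,1)$, we take $1/\theta=O(1/\varepsilon)$ large enough that the distance in Theorem 2.1 is at most $\varepsilon$.

## 3 Reduction to fixed dimension

We need a form of the Shapley–Folkman lemma that works without knowing the point to be represented. Its proof uses a generic lifting, as in the construction of mixed subdivisions [14].

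Recall that $h$ affine functions on $\mathbb R^k$ have at most $(2h+1)^k$ sign vectors. These can be listed by adding one function at a time and solving linear programs.

**Lemma 3.1.** *Let $V_1,\dots,V_n$ be nonempty finite families in $\mathbb Q^D$, of total binary length $N'$. In time $(N')^{O(D)}$ one can list pairs $(J,(v_j)_{j\notin J})$, with $|J|\le D$ and $v_j\in V_j$, such that the sets*

$$\sum_{j\notin J}v_j+\sum_{j\in J}\operatorname{conv}V_j$$

*cover $\sum_j\operatorname{conv}V_j$.*

**Proof.** Number all members of all families as $v^1,v^2,\dots$. By Cramer's rule, we can compute an integer $R$ of polynomial length with the following property: any $D+1$ differences of members satisfy a nontrivial integer linear relation with coefficients in $[-R,R]$. Give $v^e$ the price $\gamma_e=(R+1)^e$.

For $y\in\mathbb R^D$, maximize $\gamma_e-y^Tv^e$ within each family. Let $J$ consist of the families where there is a tie, and select the maximizer in each of the others. Ties in $D+1$ families would give a nontrivial relation among distinct powers of $R+1$, with coefficients in $[-R,R]$. This is impossible, so $|J|\le D$.

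The pair obtained depends only on the signs of the differences of the functions $\gamma_e-y^Tv^e$. Hence all such pairs can be listed in the stated time.

Given a point of $\sum_j\operatorname{conv}V_j$, choose a representation by convex combinations that maximizes the total price. By linear programming duality, there is a $y$ for which this representation uses only maximizers. The pair of that $y$ covers the point. $\Box$

The following is our main structural result. Its subspaces do not depend on the thresholds or on the functions $H_i$.

**Theorem 3.2.** *Assume that the independent vectors $\xi_j$ have explicitly given finite laws. Put $q=k_0+D+dK/\delta$, which for fixed $d$ is bounded by a polynomial in $r$ and $1/\varepsilon$. In time $(N+q)^{O(q)}$ one can list affine subspaces of $\mathbb R^n$, of dimension at most $q$, with the following property. For every $x^*\in[\ell,u]$, one of them contains a point $\bar x\in[\ell,u]$ such that*

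$$A\bar x=Ax^*\qquad\text{and}\qquad\rho(g(\bar x),g(x^*))\le\varepsilon.$$

**Proof.** Write $\xi_j=\mu_j+\eta_j$, where $\mu_j$ is a rational vector of coordinatewise medians. Let $b_j\in\mathbb Q^{d+r}$ consist of $\mu_j$ and the $j$-th column of $A$.

*Construction.* Regard the grid $z$ as unknown. Let $\mathcal A_j$ consist of the following affine functions of $z$:

$$\ell_j,\quad u_j,\quad 0,\quad \frac{z_{ia}}{v},\quad\frac{h\tau_i}{nv}.$$

Here $i\le d$, $0\le a\le M$, $h$ is an integer with $|h|\le n$, and $v$ is a nonzero value of $\eta_{ij}$.

List the sign vectors of the family formed by the coordinates of $z$, the differences $z_{ia}-z_{i,a-1}$, and all differences of two members of the same $\mathcal A_j$. Keep those that correspond to grids, and fix one.

The values of the members of $\mathcal A_j$ cut $[\ell_j,u_j]$ into points and open intervals, which we call *pieces*. We identify a piece by the functions that give its ends. The natural labels of $x_j\eta_j$ are decided by comparing its coordinates with the numbers $z_{ia}$ and $h\tau_i/n$. Thus the pieces, and the labelling on each piece, depend only on the sign vector.

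An *option* for $j$ is a piece whose labelling is defined and light, together with a function $\alpha\in\mathcal A_j$ that gives one of its ends. The conditions on labels are closed. Therefore $\alpha(z)\eta_j$, *with the labelling of the piece*, is a light labelled term.

Associate with the option a vector in $\mathbb Q^D$. It consists of the signature of the piece and the $(d+r)(k_0+1)$ coefficients of the affine map $z\mapsto\alpha(z)b_j$. Let $V_j$ be the family of these vectors. It too depends only on the sign vector.

For every set $B$ of at most $dK/\delta$ indices such that all $j\notin B$ have options, apply Lemma 3.1 to the $V_j$, $j\notin B$. Each resulting pair selects a function $\alpha_j$ for every $j\notin B\cup J$. Add to the list the subspace

$$L=\{x\mid \text{for some }z\in\mathbb R^{k_0},\ x_j=\alpha_j(z)\text{ for all }j\notin B\cup J\}.$$

Its dimension is at most $k_0+|B|+|J|\le q$. Each of the three nested enumerations takes time $(N+q)^{O(q)}$.

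*Correctness.* Given $x^*$, let $z^*$ be the grid adapted to $X_j=x_j^*\eta_j$. Take its sign vector, and let $B$ be the set of heavy indices.

For $j\notin B$, the number $x_j^*$ is a convex combination of the ends of its piece. Take the same combination of the corresponding members of $V_j$. Its signature part is $\sigma(X_j)$, and its affine map has the value $x_j^*b_j$ at $z^*$.

By Lemma 3.1, the sum of these vectors has another representation. In it, each $j\notin B\cup J$ uses the option selected by a listed pair, and each $j\in J$ uses a convex combination of options. For $j\notin B$, let $\bar x_j$ be the corresponding value, or combination of values, $\alpha(z^*)$. For $j\in B$, let $\bar x_j=x_j^*$.

Then $\bar x\in L\cap[\ell,u]$. Evaluating the affine maps at $z^*$ gives $\sum_j\bar x_jb_j=\sum_jx_j^*b_j$, that is,

$$A\bar x=Ax^*,\qquad\sum_j\bar x_j\mu_j=\sum_jx_j^*\mu_j. \tag{9}$$

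Put $X'_j=\bar x_j\eta_j$ for $j\notin B\cup J$. The two sums in (6) differ by at most $D$ convex combinations of light signatures, so (3) gives (6). For $j\in J$, we have $|\bar x_j|\le|\alpha(z^*)|$ for one of the options used. Hence $\Delta=\sum_{j\in J}\bar x_j\eta_j$ has the form required by Theorem 2.1. That theorem and (9) complete the proof. $\Box$

We now let the laws be unknown, with possibly infinite support. Given $m$ independent observations of $(\xi_1,\dots,\xi_n)$, the *sample problem* is (1) with expectations replaced by averages. It is a discontinuous problem of the type studied in [18].

**Theorem 3.3.** *Fix $d$, $r$ and $\varepsilon$. Suppose that $m\ge C_dn/\varepsilon^2$ independent observations of the independent vectors $\xi_j$ are given, where $C_d$ depends only on $d$. There is a deterministic algorithm, polynomial in the length of the input, that has the following guarantees with probability at least $0.99$ over the observations.*

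*(a) For (1), it returns $\hat x\in\Omega$ whose cost is within $\varepsilon$ of the global minimum, both in (1) and in the sample problem.*

*(b) If (2) is feasible, it returns $\hat x\in\Omega$ such that $c^T\hat x$ is at most the optimal value of (2) and $P(g(\hat x)\le t)\ge p-\varepsilon$.*

*For fixed $d$, the degree of the running time is polynomial in $r$ and $1/\varepsilon$.*

**Proof.** Put $\varepsilon'=\varepsilon/(5d)$. Let $\hat P$ be the empirical law of the observations, and let $\tilde P$ be the product of the empirical laws of the individual $\xi_j$.

The events $\{g(x)\le v\}$, with $x\in\mathbb R^n$ and $v\in(-\infty,\infty]^d$, are intersections of at most $d$ halfspaces in $\mathbb R^{dn}$. They form a class of VC dimension $O(n)$. The expected supremum of $|\hat P-P|$ over such a class is $O(\sqrt{n/m})$ [8].

The same bound holds for $\tilde P$, by the averaging device of [13]. Indeed, shift the $m$ observations of each $\xi_j$ cyclically by its own amount. By independence, this gives another sample from $P$. The average of the empirical laws of all $m^n$ shifted samples is $\tilde P$, and the supremum is a convex function of the law.

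By Markov's inequality, both suprema are at most $\varepsilon'$ with probability at least $0.99$. Assume that this happens.

Apply Theorem 3.2 to $\tilde P$, with accuracy $\varepsilon'$ and with $c^T$ appended to $A$. For every $x^*\in\Omega$, a listed subspace contains a point $\bar x\in\Omega$ with $c^T\bar x=c^Tx^*$. The distance between $g(\bar x)$ and $g(x^*)$ is at most $3\varepsilon'$ under $P$ and at most $5\varepsilon'$ under $\hat P$.

For (a), solve the sample problem exactly on each $L\cap\Omega$, as follows. Consider the hyperplanes that define $\Omega$ and those on which an observed $g_i(x)$ equals a breakpoint of $H_i$. They cut $L\cap\Omega$ into relatively open bounded polyhedra. The step terms are constant on each of these. Being lower semicontinuous, they do not increase on its boundary. So the minimum is attained at a vertex. Each vertex is determined by at most $q$ hyperplanes, and all vertices can be tried. Return the best point over all $L$.

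Each $H_i$ is a constant plus a nonnegative combination, of total weight at most 1, of indicators of intervals $(v,\infty)$. Hence the difference between two expectations of $H_i$ is at most the Kolmogorov distance. The error is therefore at most $5d\varepsilon'$ in the sample problem, and at most $3d\varepsilon'+2d\varepsilon'$ in (1).

For (b), minimize $c^Tx$ over the same sets subject to $\hat P(g(x)\le t)\ge p-4\varepsilon'$. Use the $t_i$ as breakpoints. The feasible set is closed and is a union of the polyhedra above, so vertices again suffice. If $x^*$ solves (2), its point $\bar x$ is feasible here. Every feasible point has true probability at least $p-5\varepsilon'$. $\Box$

## 4 Examples

### 4.1 Choosing the weights of tests

In the professor's problem of [18], the weights lie in a box and add up to 1. Let $-\xi_j$ be the score in test $j$, and let $H_1$ jump from 0 to 1 at minus the pass mark. Then $d=1$ and $r=2$.

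Suppose that the scores are independent and that $m\ge C_1n/\varepsilon^2$ students are sampled. With probability at least $0.99$, Theorem 3.3 gives weights for which the number of students who pass is within $\varepsilon m$ of the maximum. With 0–1 scores, we obtain a scheme for the storage problem of [6] with unrestricted failure probabilities.

A common form of dependence can also be treated. Suppose that the scores are independent given an ability $\Theta$, and that each is stochastically nondecreasing in $\Theta$. Assume that all the laws involved are finite and known, and that $x\ge0$.

The conditional probability of failure is then monotone in $\Theta$. Its mean differs by at most $1/Q$ from its average at the quantiles of $\Theta$ of orders $1/Q,2/Q,\dots,1$. This average has the form (1) with $d=Q$, using one coordinate for each quantile. Take $Q=\lceil4/\varepsilon\rceil$ and apply Theorem 3.3, with accuracy $\varepsilon/2$, to simulated observations. This gives a randomized approximation scheme. It covers, for instance, the probability of a large loss in a finite monotone one-factor credit model.

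### 4.2 Knapsacks with exact capacities

In this example and the next, the laws are finite and explicitly given, and $\xi_j=\mu_j+\eta_j$ as before.

The grids adapted to $(x_j\eta_j)_j$, for $x\in\{0,1\}^n$, belong to a list of polynomial size. Indeed, each $z_{ia}$ is zero or a value of some $\eta_{ij}$. Each $\tau_i$ is zero or a power of two between the least nonzero value of the $|\eta_{ij}|$ and $2\sqrt n$ times the largest.

**Theorem 4.1.** *Fix $d$ and $\varepsilon$. Let the items have profits $c_j\ge0$ and independent size vectors $\xi_j\ge0$ with finite laws. In polynomial time one can list sets of items such that, for every set $I^*$, some listed $I$ satisfies*

$$\sum_{j\in I}c_j\ge(1-\varepsilon)\sum_{j\in I^*}c_j,\qquad P\Big(\sum_{j\in I}\xi_j\le t\Big)\ge P\Big(\sum_{j\in I^*}\xi_j\le t\Big)-\varepsilon\quad\text{for all }t\in\mathbb R^d.$$

**Proof.** Take $r=1$ in the definition of $D$, and let $x^*$ be the indicator of $I^*$. By enumeration we may assume that three things are known:

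- the grid adapted to $(x_j^*\eta_j)_j$;
- the set $B\subset I^*$ formed by the heavy items and the $\lceil D/\varepsilon\rceil$ most profitable ones (all of $I^*$ if it has fewer);
- the largest profit $\bar c$ in $I^*\setminus B$, or zero if this set is empty.

For $j\notin B$, let $V_j$ contain the zero vector. If $c_j\le\bar c$ and the natural labelling of $\eta_j$ is defined and light, let it also contain $(\sigma(\eta_j),\mu_j,c_j)$.

For each pair given by Lemma 3.1, list the set formed by $B$ and the items outside $J$ that select their second vector. For one of these pairs, the indicator of this set can be raised on $J$ to a point $\bar x\in[0,1]^n$ that represents the same vector of $\sum_j\operatorname{conv}V_j$ as $x^*$. As in Theorem 3.2, $\rho(g(\bar x),g(x^*))\le\varepsilon$.

Setting the coordinates in $J$ back to zero can only reduce the sizes. It loses a profit of at most $D\bar c\le\varepsilon\sum_{j\in I^*}c_j$. $\Box$

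Given capacities $t$ and a required probability $p$, estimate the probability of each listed set within $\varepsilon$ by sampling. Choose the most profitable set whose estimate is at least $p-2\varepsilon$. It earns at least $1-\varepsilon$ times the optimal profit, and it fits the original capacities with probability at least $p-3\varepsilon$.

### 4.3 Arriving on time

**Theorem 4.2.** *Fix $\varepsilon$. Let the $n$ arcs of an acyclic digraph have independent lengths with finite laws. In polynomial time one can list paths between two given nodes such that, for every such path $\Gamma^*$, some listed $\Gamma$ satisfies*

$$P(\operatorname{length}\Gamma\le t)\ge P(\operatorname{length}\Gamma^*\le t)-\varepsilon\quad\text{for all }t\in\mathbb R.$$

*The same holds in any digraph if the lengths are nonnegative.*

**Proof.** Enumerate the grid adapted to $\Gamma^*$ and the set $B$ of its heavy arcs. Delete every other arc whose natural labelling is undefined or heavy. Round the entries of the light signatures down to multiples of $\theta/(nD)$.

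As the state of a partial path, take its last node, the number of its arcs in $B$, and the sum of the rounded signatures of its other arcs. There are polynomially many states. Dynamic programming finds, for each state, a path that minimizes the sum of the medians $\mu_j$. List those that end at the destination.

Let $\Gamma$ be the listed path with the state of $\Gamma^*$. It contains $B$, and (6) holds. By Theorem 2.1 with $\Delta=0$, the sums of the $\eta_j$ along the two paths are within $\varepsilon$. The sum of the medians along $\Gamma$ is no larger than along $\Gamma^*$. This proves the first assertion.

For a general digraph, use the layered graph of walks with at most $n$ arcs, with independent copies of the lengths. Removing the cycles from a listed walk cannot increase its length, and it leaves a path whose arcs are distinct. $\Box$

## 5 Limits of the approximation

We now show that the degree of the running time must depend on $\varepsilon$, and that $r$ must be bounded. In this section $k\ge3$ is an integer, $p=1/(8k^3)$, and the $\beta_j$ are independent Bernoulli variables with mean $p$.

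**Lemma 5.1.** *Let $x\ge0$ and $\sum_jx_j=k$. The probability that $\sum_jx_j\beta_j\ge1$ is at least $kp-p/4$ if $x$ is a 0–1 vector, and at most $kp-3p/4$ otherwise.*

**Proof.** In the first case the probability is $1-(1-p)^k\ge kp-k^2p^2/2$.

In the second case, call $j$ large if $x_j>k/(k+1)$. There are at most $k$ large indices. Let $U$ be the sum of $x_j\beta_j$ over the other indices.

Suppose that at most $k-1$ indices are large. If $U\ge1$, then

$$\sum_{i\ne j}x_ix_j\beta_i\beta_j\ge U\Big(U-\frac k{k+1}\Big)\ge\frac1{k+1}.$$

By Markov's inequality this has probability at most $k^2(k+1)p^2\le p/4$. The probability that some large index has $\beta_j=1$ is at most $(k-1)p$. Adding the two gives the bound.

Suppose that $k$ indices are large. The least large entry is $1-\gamma$, with $0<\gamma<1/(k+1)$. The entries that are not large add up to at most $k\gamma<1$. If the other $k-1$ large indices have $\beta_j=0$, success requires $\beta_j=1$ at the least large entry and $U\ge\gamma$. This has probability at most $p\cdot kp\le p/4$. $\Box$

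The $k$-SUM problem asks whether $k$ members of a list of positive integers add up to a given target. It is W[1]-hard [9]. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $f(k)N^{o(k)}$ [21]. The next theorem concerns deterministic algorithms. It holds for randomized ones under the randomized forms of the hypotheses.

**Theorem 5.2.** *Consider the task of finding $x\in\Omega$ that maximizes $P(g(x)\le t)$ within $\varepsilon$, for $d=1$ and explicitly given independent finite laws. Let $f$ be any computable function.*

*(a) Unless FPT = W[1], it cannot be done in time $f(\varepsilon)N^{O(1)}$, even if $\Omega$ is a simplex and each $\xi_j$ takes four values.*

*(b) Under ETH, it cannot be done in time $f(\varepsilon)N^{o(\varepsilon^{-1/3})}$, even if $\Omega$ is the unit cube cut by two equations.*

*(c) If $r$ is unrestricted, it is NP-hard for some fixed $\varepsilon>0$.*

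**Proof.** (a) Take an instance of $(k-1)$-SUM with numbers $s_j$ and target $T>0$. We may assume that $k$ is odd, after adding one very large number to the list and to the target if necessary. Choose an integer $R>T+\sum_js_j$, and put

$$a_j=R+s_j,\qquad a_0=(k-1)R+T.$$

A signed sum of $k$ of these numbers can vanish only if its coefficient of $R$ vanishes. Since $k$ is odd, it must then contain $a_0$, and all its other terms must have the opposite sign. So a vanishing signed sum exists exactly when the instance has a solution.

Put $\gamma=1/(k\max_ja_j)$. Let $\zeta_j$ equal 1 with probability $p-2p^2$, each of $(1\pm\gamma a_j)/k$ with probability $p^2$, and 0 otherwise. We maximize $P(\sum_jx_j\zeta_j\ge1)$ subject to $x\ge0$, $\sum_jx_j=k$. This is the stated task with $\xi_j=-\zeta_j$ and $t=-1$.

We can couple so that $\zeta_j\le\beta_j$. By Lemma 5.1, a point that is not a 0–1 vector has value at most $kp-3p/4$.

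Any $k-1$ intermediate values add up to less than 1. So the indicator of a set $I$ of size $k$ has value

$$1-(1-p+2p^2)^k+(2p^2)^k\,P\Big(\sum_{j\in I}\pm a_j\ge0\Big),$$

with independent uniform signs. The first two terms add up to at least $kp-p/4$. The last probability is $1/2$ if no signed sum over $I$ vanishes, and at least $1/2+2^{-k}$ otherwise.

Therefore accuracy $\varepsilon=p^{2k}/2$ yields a set with a vanishing signed sum whenever one exists. This can be checked by trying $2^k$ sign vectors.

(b) Given an instance of $k$-SUM, maximize $P(\sum_jx_j\beta_j\ge1)$ over $x\in[0,1]^n$ with $\sum_jx_j=k$ and $\sum_js_jx_j=T$. If this set is empty, there is no solution. Otherwise, by Lemma 5.1, accuracy $\varepsilon=p/4$ yields a 0–1 point whenever one exists. Here $\varepsilon^{-1/3}=O(k)$.

(c) Take a cubic graph on $n$ vertices. Let $\Omega$ consist of the $x\in[0,1]^n$ with $x_i+x_j\ge1$ on every edge. The supports of these points are exactly the vertex covers. Let the $\xi_j$ be Bernoulli variables with mean $1/n$. Then

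$$P(g(x)\le0)=(1-1/n)^{|\operatorname{supp}x|}.$$

Each additional vertex lowers this value by at least $1/(en)$, and every cover has at least $n/2$ vertices. So accuracy $\varepsilon$ gives a cover within a factor $1+2e\varepsilon$ of the minimum. This is NP-hard for some fixed $\varepsilon$ [1]. $\Box$

## 6 Final remarks

Theorem 2.1 describes the role of smoothing when the columns are independent. The step can be smoothed, at small cost, on the scale $\tau$ where the sum is already spread out. The discontinuity that remains depends on a bounded number of heavy terms and quantiles, and a search in fixed dimension can treat it exactly.

The exponents obtained here are far too large for practical use, and we have not tried to optimize them. For fixed $d$ and $r\ge4$, under ETH, the best exponent is at most polynomial in $1/\varepsilon$ and is not $o(\varepsilon^{-1/3})$. Its exact order is open. Our errors are additive, so the results say nothing about failure probabilities much smaller than $\varepsilon$. It would also be useful to know whether a local method that updates the grid along with the weights can replace the enumeration.
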